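# Endmember Variability Can Replace Pixel Purity: Exact Blind Unmixing via the Maximum Volume Inscribed Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simplex-structured matrix factorization describes each data point as a convex combination of $N$ fixed endmembers, and its volume-based recovery guarantees require sufficiently pure data points. This paper lets each endmember vary from point to point inside an unknown convex set. We show that such variability, usually regarded as an obstacle, can remove the purity requirement altogether. The tool is the maximum volume inscribed ellipsoid (MVIE) of the data. If the data cover a neighborhood of one ellipsoid, the MVIE's contact points determine the number of materials, all abundances, and the signature of each material in each pixel. For centrally symmetric variability of dimension at least two, this holds for every abundance region, however small. For variability of arbitrary shape, it holds when the data are mixed heavily enough. Volume minimization fails on small abundance regions. In the symmetric case we also prove a stability bound that is uniform over all shapes, and a bound on the number of random pixels required.

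**Index Terms:** maximum volume inscribed ellipsoid, endmember variability, hyperspectral unmixing, identifiability, John's theorem

## 1. Introduction

Suppose that we observe points $x_1,\dots,x_L\in\mathbb R^M$ and know only that each is a convex combination of $N$ hidden vectors. When all points share the same hidden vectors, finding these vectors and the weights is *simplex-structured matrix factorization* (SSMF). In hyperspectral unmixing the points are pixels, the hidden vectors are the signatures or *endmembers* of the materials, and the weights are *abundances*.

Two difficulties have shaped the subject. The first is a lack of purity. A small cloud of heavily mixed pixels fits inside many simplices. The guarantees for the minimum volume enclosing simplex (MVES) therefore require data that reach every facet of the true simplex [2, 3, 4].

The second is *endmember variability*. The signature of a material differs between pixels, so a material is better described by a set of signatures, called a *bundle* [7, 8]. Many algorithms address this, but Drumetz et al. point out that the volume-based identifiability analysis no longer applies once the variability is intrinsic to the materials [10].

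This paper shows that the second difficulty can resolve the first. The fluctuation that material $i$ contributes to a pixel is proportional to its abundance $s_i$. The walls of the data hull created by this material therefore converge, and they meet where $s_i=0$, even if no pixel lies near that place. The problem is to find these walls and assign them to materials, without knowing the bundles and without seeing most combinations of signatures.

We solve it with the maximum volume inscribed ellipsoid (MVIE), which Lin, Wu, Ma, Chi and Wang introduced to SSMF [1]. For fixed endmembers they obtained the same recovery condition as for MVES. Unlike MVES, however, the MVIE presupposes no shape for the set that the data come from. We determine its structure under variability and show that its contact points fall into groups, one per material, which can be recognized from inner products alone.

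To our knowledge, this gives the first exact recovery theorem for unknown convex bundles that needs no purity. Purity is replaced by two requirements: the bundles must be affinely independent, and the data must exhibit enough of their variability.

Section 2 gives the model and earlier results. Section 3 states the main theorem, and Section 4 proves it. Section 5 gives an algorithm and its stability bound. Section 6 treats random pixels and the limits of the results, and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $F^\dagger$ for the pseudo-inverse. The unit ball is $\mathcal B$, the unit simplex is $\Delta$, and $\mathcal E(F,c)=c+F\mathcal B$. The polar of $\mathcal C$ is $\mathcal C^\circ=\{p \mid p^Tx\le1\ \forall x\in\mathcal C\}$. Dimensions, volumes and boundaries are relative to affine hulls. The letter $C$ denotes universal constants.

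## 2. Data Model and Related Work

### 2.1 Model

The pixels are
$$x_\ell=\sum_{i=1}^N s_{i\ell}\,a_{i\ell},\qquad \ell=1,\dots,L,$$
with $N\ge2$. We assume throughout that:

- **(A1)** the vectors $s_\ell=(s_{1\ell},\dots,s_{N\ell})$ lie in a compact convex set $\mathcal S\subseteq\Delta$ of dimension $N-1$;
- **(A2)** each $a_{i\ell}$ lies in a compact convex bundle $\mathcal A_i$ of dimension $d_i\ge1$;
- **(A3)** the bundles are affinely independent, that is, their union has dimension $n=N-1+\sum_i d_i$.

Assumption (A3) plays the role of the full column rank assumption in SSMF and requires $M\ge n$. The number $N$, the region $\mathcal S$ and the bundles are unknown. We denote the center of the MVIE of $\mathcal A_i$ by $\bar a_i$ and call it the *reference endmember*.

The data hull $\mathcal X=\operatorname{conv}\{x_1,\dots,x_L\}$ is contained in the *mixture body*
$$\mathcal K=\Big\{\sum_i s_ia_i \;\Big|\; s\in\mathcal S,\ a_i\in\mathcal A_i\Big\}.$$

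### 2.2 Fixed Endmembers

When every bundle is a point, recovery is governed by the uniform pixel purity level
$$\gamma=\max\{r\le1\mid \Delta\cap r\mathcal B\subseteq\operatorname{conv}\{s_1,\dots,s_L\}\}.$$

**Theorem 1** ([1, 2]). *Let $N\ge3$ and let the endmembers be fixed and linearly independent. If $\gamma>1/\sqrt{N-1}$, then the true simplex is the unique MVES, and the MVIE touches the boundary of $\mathcal X$ exactly at the facet centroids of that simplex. Conversely, the true simplex can be the unique MVES only if $\max_\ell\|s_\ell\|>1/\sqrt{N-1}$.*

Barbarino, Gillis and Saha proved robustness to noise under the same type of condition [4]. Abdolali and Gillis instead identify facets that contain many data points [5]. Polytopic matrix factorization states its scattering condition through an MVIE, for a latent polytope known in advance [6].

### 2.3 Variable Endmembers

Bundle methods usually extract candidate signatures from the purest pixels and then solve a regression problem [7, 9]. The normal compositional model treats signatures as Gaussian, and its likelihood already reflects the scaling of fluctuations with abundances [11].

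Our deterministic results assume no distribution. They use the fact that abundances and signatures range over a Cartesian product, an idea borrowed from bounded component analysis [12]. Here the factors are combined bilinearly, so $\mathcal K$ itself is not a product.

## 3. Maximum Volume Inscribed Ellipsoid under Variability

We will see that $\mathcal K$ is an $n$-dimensional convex body. Let $\mathcal E^\star=\mathcal E(F,c)$ be its MVIE. Our condition on the data is *coverage*:
$$\mathcal K\cap\mathcal E(RF,c)\subseteq\mathcal X\quad\text{for some }R>1. \tag{C}$$
For fixed endmembers and $\mathcal S=\Delta$, this is the condition $\gamma>1/\sqrt{N-1}$. The difference is that $\mathcal S$ may now be any region, for example a tiny neighborhood of $\mathbf 1/N$. Section 6 shows that coverage can hold with exponentially fewer pixels than $\mathcal K$ has vertices.

We use the *normalized coordinates* $\alpha=F^\dagger(x-c)\in\mathbb R^n$, in which $\mathcal E^\star=\mathcal B$. They are defined up to an orthogonal transformation, which affects nothing below. Let $\mathcal U$ be the set of contact points of $\mathcal B$ with the boundary of $\mathcal X$.

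A subset $\mathcal M\subseteq\mathcal U$ with at least two elements is a *module* if
$$w^T(u-v)=0\qquad\text{for all }u,v\in\mathcal M,\ w\in\mathcal U\setminus\mathcal M.$$
This is the classical notion from graph decomposition [13, 14], applied to a Gram matrix. The *center* of $\mathcal M$ is the point of $\operatorname{aff}\mathcal M$ nearest to the origin. The words minimal and maximal refer to inclusion.

Call the bundle $\mathcal A_i$ *regular* if $d_i\ge2$ and one of the following holds:

- it is centrally symmetric;
- its contact points with its own MVIE cannot be covered by two hyperplanes of $\operatorname{aff}\mathcal A_i$.

The first class includes all ellipsoids, boxes and zonotopes of dimension at least two. The second includes every bundle with $2d_i+1$ contact points in general position.

**Theorem 2.** *Suppose that (C) holds. Then the MVIE of $\mathcal X$ is $\mathcal E^\star$. There are an orthogonal decomposition $\mathbb R^n=\mathcal H_0\oplus\dots\oplus\mathcal H_N$, with projections $\Pi_i$, and affinely independent vectors $z_1,\dots,z_N$ spanning $\mathcal H_0$, with the following properties.*

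*(a) Let $\bar s$ solve $\sum_i\bar s_iz_i=0$ and $\sum_i\bar s_i=1$. Let $v_i$ be the minimum-norm solution of $z_j^Tv=1$ for all $j\ne i$. Then*
$$s_{i\ell}=\bar s_i(1-z_i^T\alpha_\ell),\qquad \bar a_i=Fv_i+c,\qquad s_{i\ell}(a_{i\ell}-\bar a_i)=F\Pi_i\alpha_\ell. \tag{1}$$

*(b) For $i=1,\dots,N$, the set $\mathcal U_i=\{u\in\mathcal U\mid\Pi_0u=z_i\}$ is a module with affine hull $z_i+\mathcal H_i$ and center $z_i$.*

*(c) If all bundles are regular, then, for every $\mathcal S$, the centers of the minimal modules are exactly $z_1,\dots,z_N$.*

*(d) Let the bundles have arbitrary shapes, and let $\bar d$ satisfy $\max_id_i\le\bar d\le\min_{i\ne j}(d_i+d_j)$. If*
$$\max_{s\in\mathcal S}s_i\le\Big(1+\frac1{\sqrt{\bar d+1}}\Big)\min_{s\in\mathcal S}s_i\quad\text{for all }i, \tag{2}$$
*then $\mathcal U_1,\dots,\mathcal U_N$ are exactly the maximal modules among those of dimension at most $\bar d$.*

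Note that (2) limits the spread of the abundances from above, whereas purity conditions bound it from below. The theorem also holds for infinite data sets, with $\mathcal X$ the closed convex hull.

**Corollary 1.** *Assume (C). In case (c), the data determine $N$, all abundances, all reference endmembers, and every signature $a_{i\ell}$ with $s_{i\ell}>0$, up to a permutation of the materials. The same holds in case (d) when $\bar d$ is given.*

Indeed, the data give $\mathcal U$, and (c) or (d) gives the $z_i$. Then (b) gives the $\mathcal H_i$, and (1) gives the rest.

## 4. Proof of Theorem 2

We use John's theorem in the following form.

**Theorem 3** (John; see [15]). *A convex body in $\mathbb R^m$ has a unique MVIE. If this MVIE is $\mathcal B$, then the body lies in $m\mathcal B$, and there are contact points $p_k$ and weights $\lambda_k>0$ with*
$$\sum_k\lambda_kp_k=0,\qquad\sum_k\lambda_kp_kp_k^T=I,\qquad\sum_k\lambda_k=m. \tag{3}$$

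Since $\mathcal S$ is arbitrary, we cannot guess the MVIE of $\mathcal K$ and then verify it. We instead apply (3) to each bundle, and show that any inscribed ellipsoid can be replaced by a block diagonal one without losing volume.

### 4.1 Block Structure of the MVIE

Let $\mathcal E(B_i,\bar a_i)$ be the MVIE of $\mathcal A_i$, and write $\mathcal A_i=\bar a_i+B_i\mathcal C_i$. The MVIE of $\mathcal C_i\subset\mathbb R^{d_i}$ is the unit ball. Hence $\mathcal C_i^\circ\subseteq\mathcal B$, and the unit vectors in $\mathcal C_i^\circ$ form the contact set $\mathcal P_i$ of $\mathcal C_i$.

By (A3), the map $(s,t_1,\dots,t_N)\mapsto\sum_i(s_i\bar a_i+B_it_i)$, restricted to $\mathbf 1^Ts=1$, is an affine bijection onto the affine hull of the bundles. In these coordinates
$$\mathcal K=\{(s,t)\mid s\in\mathcal S,\ \ p^Tt_i\le s_i\ \text{ for all }i\text{ and all }p\in\mathcal C_i^\circ\}. \tag{4}$$
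This is an $n$-dimensional convex body.

**Proposition 1.** *The MVIE of $\mathcal K$ has the form*
$$s=\bar s+G\alpha_0,\qquad t_i=r_i\alpha_i,\qquad \|(\alpha_0,\dots,\alpha_N)\|\le1. \tag{5}$$
*Here $G\in\mathbb R^{N\times(N-1)}$ has full column rank and rows $g_i^T$, and*
$$r_i^2=\bar s_i^2-\|g_i\|^2,\qquad \|g_i\|^2\le\frac{\bar s_i^2}{d_i+1}.$$

*Proof. Step 1:* Take any ellipsoid $\mathcal E(G,\bar s)\subseteq\mathcal S$. Nonnegativity of the abundances gives $\|g_i\|\le\bar s_i$, so $r_i\ge0$ is well defined. On the ellipsoid (5), the Cauchy–Schwarz inequality gives
$$r_i\|\alpha_i\|-g_i^T\alpha_0\le\bar s_i,$$
that is, $\|t_i\|\le s_i$. By (4), this ellipsoid lies in $\mathcal K$.

*Step 2:* Take any $n$-dimensional ellipsoid in $\mathcal K$. After rotating its parameter ball, write it as
$$s=\bar s+G\alpha_0,\qquad t_i=b_i+W_i\alpha_0+\Phi_i\alpha',\qquad\|(\alpha_0,\alpha')\|\le1.$$
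Then $\mathcal E(G,\bar s)\subseteq\mathcal S$. Let $\Phi$ be the square matrix obtained by stacking the $\Phi_i$, and put $Q_i=(\Phi_i\Phi_i^T)^{1/2}$. Up to a fixed factor, the volume is $\det(G^TG)^{1/2}|\det\Phi|$. Fischer's inequality gives $|\det\Phi|\le\prod_i\det Q_i$.

For $p\in\mathcal P_i$, the constraint $p^Tt_i\le s_i$ and the inequality $p^TQ_ip\le\|Q_ip\|=\|\Phi_i^Tp\|$ imply
$$\big\|(W_i^Tp-g_i,\ p^TQ_ip)\big\|\le\bar s_i-p^Tb_i.$$
Average this with the weights $\lambda_k/d_i$ from (3). Convexity of the norm yields
$$\|g_i\|^2+(\operatorname{tr}Q_i/d_i)^2\le\bar s_i^2.$$
By the AM–GM inequality, $\det Q_i\le r_i^{d_i}$. Thus the ellipsoid (5) with the same $(G,\bar s)$ is at least as large. By uniqueness, the MVIE has the form (5), and its parameters maximize
$$\det(G^TG)\prod_j(\bar s_j^2-\|g_j\|^2)^{d_j}\quad\text{subject to }\mathcal E(G,\bar s)\subseteq\mathcal S.$$

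*Step 3:* Fix $i$. We have $g_i\ne0$, since $s_i$ is not constant on $\mathcal E(G,\bar s)$. For $0<y\le1$, multiply $G$ on the right by the map that scales the direction $g_i$ by $\sqrt y$ and fixes its orthogonal complement. This preserves feasibility and increases no $\|g_j\|$. Hence $y(\bar s_i^2-y\|g_i\|^2)^{d_i}$ is maximized over $(0,1]$ at $y=1$. Its derivative there is nonnegative, which gives $(d_i+1)\|g_i\|^2\le\bar s_i^2$. ∎

### 4.2 The Contact Points

Take the vector $\alpha$ in (5) as the normalized coordinates, and let $\mathcal H_i$ be the subspace of the block $\alpha_i$. We regard $\mathcal C_i$ and $\mathcal P_i$ as subsets of $\mathcal H_i$. Put $z_i=-g_i/\bar s_i$ and $\rho_i=r_i/\bar s_i$. Then
$$\|z_i\|^2+\rho_i^2=1,\qquad\rho_i^2\ge\frac{d_i}{d_i+1},\qquad\sum_i\bar s_iz_i=0. \tag{6}$$
The last identity is $\mathbf 1^TG=0$. Since $G$ has rank $N-1$, it is the only linear relation among the $z_i$ up to scaling. Its coefficients are positive. Therefore the $z_i$ are affinely independent, and any $N-1$ of them span $\mathcal H_0$.

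Statement (a) now follows from (5). The first formula in (1) is $s=\bar s+G\alpha_0$. The point $v_i$ has $s=e_i$ and $t=0$. Finally, $F\Pi_i\alpha=B_it_i=s_i(a_i-\bar a_i)$.

Let $\mathcal Q_0\subseteq\mathcal H_0$ be the polar of $\{\alpha_0\mid\bar s+G\alpha_0\in\mathcal S\}$, and let $\mathcal Q_i=z_i+\rho_i\mathcal C_i^\circ$. These are compact subsets of $\mathcal B$, and (4) becomes
$$\mathcal K=\{\alpha\mid u^T\alpha\le1\ \text{ for all }u\in\mathcal Q_0\cup\dots\cup\mathcal Q_N\}. \tag{7}$$
The contact points of $\mathcal K$ are therefore the unit vectors in this union.

By (C), $\mathcal B\subseteq\mathcal X\subseteq\mathcal K$, and the two bodies agree in a neighborhood of $\mathcal B$. They thus have the same MVIE and the same contact points:
$$\mathcal U=\mathcal U_0\cup\mathcal U_1\cup\dots\cup\mathcal U_N,\qquad\mathcal U_0\subseteq\mathcal H_0,\qquad\mathcal U_i=z_i+\rho_i\mathcal P_i. \tag{8}$$
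These are the sets in (b), because the $z_i$ are distinct and have norm less than one. By (3), $z_i\in\operatorname{conv}\mathcal U_i$ and $\operatorname{aff}\mathcal U_i=z_i+\mathcal H_i$. All other contact points are orthogonal to $\mathcal H_i$. This proves (b).

We record two facts about an arbitrary module $\mathcal M$. First, for $j\ge1$,
$$\mathcal M\cap\mathcal U_j=\emptyset\quad\Longrightarrow\quad z_j^T(u-v)=0\ \text{ for all }u,v\in\mathcal M, \tag{9}$$
because $z_j\in\operatorname{conv}\mathcal U_j$. Second, suppose that $p,q\in\mathcal P_i$ satisfy $z_i+\rho_ip\in\mathcal M$ and $z_i+\rho_iq\notin\mathcal M$. The module property then gives
$$\rho_i^2\,p^Tq=z_i^T(v-z_i)\qquad\text{for all }v\in\mathcal M\setminus\mathcal U_i. \tag{10}$$

### 4.3 Regular Bundles

*Step 1: Every minimal module lies in some $\mathcal U_i$ with $i\ge1$.* By (9), no module lies in $\mathcal U_0$. So a module $\mathcal M$ meets some $\mathcal U_i$ with $i\ge1$.

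Suppose that the intersection is a single point $z_i+\rho_ip$. By (10), $p^Tq$ is constant over $q\in\mathcal P_i\setminus\{p\}$, so two hyperplanes cover $\mathcal P_i$. Regularity then forces the bundle to be symmetric. Taking $q=-p$ shows that the constant is $-1$. Hence $\mathcal P_i=\{\pm p\}$, contradicting $d_i\ge2$.

Thus $\mathcal M\cap\mathcal U_i$ has at least two points. As an intersection of modules it is a module, and it equals $\mathcal M$ if $\mathcal M$ is minimal.

*Step 2: Each $\mathcal U_i$ contains a minimal module, and every module in $\mathcal U_i$ has center $z_i$.* Let $z_i+\rho_i\mathcal P'$ be a module, and let $p,p'\in\mathcal P'$ be distinct.

If some $q\in\mathcal P_i$ lies outside $\mathcal P'$, then the hyperplanes $q^T(x-p)=0$ and $(p-p')^Tx=0$ cover $\mathcal P_i$. For regular bundles of the second kind, the only module in $\mathcal U_i$ is therefore $\mathcal U_i$ itself.

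For symmetric bundles, $-p\notin\mathcal P'$ would give $p^T(p-p')=0$, which is impossible for distinct unit vectors. Hence $\mathcal P'=-\mathcal P'$, and the center is $z_i$. Moreover, $\mathcal P_i\setminus\mathcal P'$ is orthogonal to $\mathcal P'$. Strictly nested modules in $\mathcal U_i$ thus have different dimensions, so a minimal one exists. This proves (c).

### 4.4 Arbitrary Bundles under Heavy Mixing

On $\mathcal E^\star$, the abundance $s_i$ ranges between $\bar s_i(1-\|z_i\|)$ and $\bar s_i(1+\|z_i\|)$. Condition (2) therefore gives $2\|z_i\|<1/\sqrt{\bar d+1}$, and so
$$\|z_j-z_i\|^2<\frac1{\bar d+1}\quad\text{for all }i,j. \tag{11}$$
Let $\mathcal M$ be a module contained in none of $\mathcal U_1,\dots,\mathcal U_N$. Put $J=\{i\ge1\mid\mathcal M\cap\mathcal U_i\ne\emptyset\}$.

*Step 1: $|J|\ge2$.* Otherwise (9) applies to at least $N-1$ indices, so $\Pi_0$ is constant on $\mathcal M$. By (8), $\mathcal M$ is then a single point or lies in one $\mathcal U_i$ with $i\ge1$. Both are excluded.

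*Step 2: $\mathcal U_i\subseteq\mathcal M$ for every $i\in J$.* Suppose that this fails for $i$. Split $\mathcal P_i$ into nonempty parts $\mathcal P'$ and $\mathcal P''$, corresponding to the points inside and outside $\mathcal M$. By (10), there is a number $\chi$ such that
$$p^Tq=\chi\quad(p\in\mathcal P',\ q\in\mathcal P''),\qquad z_i^T(z_j-z_i)=\rho_i^2\chi\quad(j\in J\setminus\{i\}).$$

In (3), let $\Lambda'$ and $\Lambda''$ be the total weights of the two parts, and put
$$h=\sum_{p_k\in\mathcal P'}\lambda_kp_k=-\sum_{p_k\in\mathcal P''}\lambda_kp_k.$$
Then $q^Th=\chi\Lambda'$ and $p^Th=-\chi\Lambda''$. It follows that
$$\chi=\sum_k\lambda_k(p^Tp_k)(p_k^Tq)=\chi\,p^Th-\chi\,q^Th=-d_i\chi^2.$$
Hence $\chi\in\{0,-1/d_i\}$.

Next put
$$\sigma=\sum_{j\in J\setminus\{i\}}\bar s_j,\qquad y=\frac1\sigma\sum_{j\in J\setminus\{i\}}\bar s_j(z_j-z_i).$$
Affine independence gives $y\ne0$. By (9), $z_k^Ty=0$ for $k\notin J$. Taking the inner product of $\sum_k\bar s_kz_k=0$ with $y$ yields
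$$(\bar s_i+\sigma)\rho_i^2\chi+\sigma\|y\|^2=0.$$
Therefore $\chi=-1/d_i$, and by (6),
$$\|y\|^2>\frac{\rho_i^2}{d_i}\ge\frac1{\bar d+1}.$$
But $y$ is a convex combination of the vectors $z_j-z_i$, which contradicts (11).

Thus $\mathcal M$ contains two whole sets $\mathcal U_i$ and $\mathcal U_j$, and its dimension is at least $d_i+d_j+1>\bar d$. Each $\mathcal U_i$ has dimension $d_i\le\bar d$. This proves (d) and completes the proof of Theorem 2. ∎

## 5. An Unmixing Algorithm and Its Stability

Finite data cannot satisfy (C) exactly for curved bundles, and real data are noisy. We therefore implement case (c) with a tolerance $\theta\ge0$.

Define $\operatorname{osc}(w,\mathcal M)=\max_{u,v\in\mathcal M}w^T(u-v)$. Within a finite set $\hat{\mathcal U}$ of unit vectors, a *$\theta$-module* is a subset $\mathcal M$ of diameter at least $1/2$ such that $\operatorname{osc}(w,\mathcal M)\le\theta$ for all $w\in\hat{\mathcal U}\setminus\mathcal M$. A *$\theta$-center* of $\mathcal M$ is any $y\in\operatorname{conv}\mathcal M$ with $\operatorname{osc}(y,\mathcal M)\le\theta$.

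**Algorithm 1.** Given the data and $\theta$:

1. Reduce the data to their affine hull, enumerate the facets of $\mathcal X$, and compute its MVIE $\mathcal E(\hat F,\hat c)$ by convex optimization, as in [1].
2. In the coordinates $\hat\alpha=\hat F^\dagger(x-\hat c)$, write each facet inequality as $u^T\hat\alpha\le h$ with $\|u\|=1$. Let $\hat{\mathcal U}$ collect the normals with $h\le1+\theta^2/600$.
3. Start from each pair in $\hat{\mathcal U}$ at distance at least $1/2$. Repeatedly add any $w\in\hat{\mathcal U}$ whose oscillation on the current set exceeds $\theta$. Keep the minimal sets so obtained.
4. Find a $\theta$-center of each by linear programming. Retain a maximal family $\hat z_1,\dots,\hat z_{\hat N}$ of these centers with mutual distances greater than $6\sqrt n\,\theta$.
5. Let $\hat\sigma$ minimize $\|\sum_i\sigma_i\hat z_i\|$ over the unit simplex. Let $\hat v_i$ be the minimum-norm solution of $\hat z_j^Tv=1$ for all $j\ne i$.
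6. Output $\hat s_i(x)=\hat\sigma_i(1-\hat z_i^T\hat\alpha)$ and $\hat a_i=\hat F\hat v_i+\hat c$.

Oscillation is monotone in $\mathcal M$, so Step 3 finds exactly the minimal $\theta$-modules. Steps 2–6 take time polynomial in the size of the facet description. Facet enumeration remains expensive, as it is in [1].

With $\theta=0$, the algorithm is exact under Theorem 2(c). By Section 4.3, each minimal module has its center $z_i$ in its convex hull, and hence has diameter at least $\rho_i>1/2$.

For approximate data, we replace (C) by the following condition in normalized coordinates:
$$(1-\varepsilon)(\mathcal K\cap1.1\,\mathcal B)\subseteq\mathcal X\subseteq(1+\varepsilon)\mathcal K. \tag{12}$$
This covers incomplete sampling as well as noise within $\operatorname{aff}\mathcal K$. Moving each pixel by at most $\varepsilon'$ in these coordinates preserves (12) with $\varepsilon+\varepsilon'$, as a comparison of support functions shows.

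The conditioning of the problem is measured by
$$\zeta=\min_{v\in\mathcal H_0,\ \|v\|=1}\ \max_i z_i^Tv\ \in(0,1).$$
It quantifies the relative spread of the abundances on $\mathcal E^\star$. It is positive for every $\mathcal S$, and small when the walls must be extrapolated over a long distance.

**Theorem 4.** *Let the bundles be centrally symmetric with $d_i\ge2$, and let the polytope $\mathcal X$ satisfy (12). Suppose that $\theta>0$ and*
$$C(n\varepsilon)^{1/4}\le\theta\le\frac{\zeta}{100n}.$$
*Then Algorithm 1 returns $\hat N=N$ and, after relabeling,*
$$\max_{x\in\mathcal K}\|\hat s(x)-s(x)\|_1\le\frac{Cn^{3/2}\theta}{\zeta},\qquad \max_i\|F^\dagger(\hat a_i-\bar a_i)\|\le\frac{Cn\theta}{\zeta^2},$$
*where $s(x)$ is the true abundance vector of $x$.*

The bounds involve no smoothness or separation parameter of the bundle shapes. The proof is in Appendix A.

## 6. Random Pixels and Discussion

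### 6.1 Number of Pixels

Draw $s$ from a law $\mu$ and each $a_i$ from a centrally symmetric law $\nu_i$, all independently. Let $\mathcal S$ and $\mathcal A_i$ be the convex hulls of the supports, with $d_i\ge2$.

The *depth* of a point under a law is the infimum of the probabilities of the closed halfspaces containing it. Define:

- $\delta_0(\varepsilon)$, the infimum of the $\mu$-depth on $\bar s+(1-\varepsilon)(\mathcal S-\bar s)$;
- $\delta_1(\varepsilon)$, the infimum over all $i$ of the $\nu_i$-depth on $\bar a_i+(1-\varepsilon)(\mathcal A_i-\bar a_i)$.

Both are positive for $\varepsilon>0$ by compactness. For finitely supported laws they are also positive at $\varepsilon=0$.

**Theorem 5.** *Let $0\le\varepsilon<1$ and $p=\delta_1(1/10)$, and suppose that*
$$\delta=(p/11)^{1+96/p}\,\delta_0(\varepsilon)\,\delta_1(\varepsilon/2)>0.$$
*If the data contain at least $C\delta^{-1}\big(n\log(2/\delta)+\log(1/\eta)\big)$ independent random pixels, then (12) holds with probability at least $1-\eta$. The remaining pixels may be arbitrary points of $\mathcal K$.*

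The factor $\delta_1(\varepsilon/2)$ appears only once, although there are $N$ bundles.

*Proof.* We use the net theorem for halfspaces [16]. It states that, with the given sample size and probability, the sample meets every closed halfspace of $\mathbb R^n$ having probability at least $\delta$. By separation, the sample hull then contains every point of depth at least $\delta$. It suffices to bound the depth of an arbitrary point $\alpha\in(1-\varepsilon)(\mathcal K\cap1.1\,\mathcal B)$.

*Step 1: At most one signature is close to extreme.* In the coordinates (4), write the point as $(s^*,(s_i^*\xi_i^*)_i)$, where
$$\xi_i^*=\frac{\rho_i\alpha_i}{1-z_i^T\alpha}.$$
By (6), $|z_i^T\alpha|\le1.1/\sqrt3$, which gives $\sum_i\|\xi_i^*\|^2\le9.1$. For $q\in\mathcal C_i^\circ$, the inequality $(z_i+\rho_iq)^T\alpha\le1-\varepsilon$ gives $q^T\xi_i^*\le1-\varepsilon/2$. Thus $\xi_i^*\in(1-\varepsilon/2)\mathcal C_i$.

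Let $i_0\ge1$ maximize $\|\alpha_i\|$. For $i\ne i_0$,
$$\rho_i\|\alpha_i\|+|z_i^T\alpha|\le\sqrt{\rho_i^2/2+\|z_i\|^2}\ \sqrt{2\|\alpha_i\|^2+\|\alpha_0\|^2}\le1.1\sqrt{2/3}<0.9.$$
It follows that $\|\xi_i^*\|\le0.9$ for $i\ne i_0$.

*Step 2: Separating abundances from signatures.* Write a random pixel as $(s,(s_i\xi_i)_i)$. For a linear functional $f_0^Ts+\sum_if_i^Tt_i$, its value at the random pixel minus its value at our point is
$$\sum_i(s_i-s_i^*)(f_{0i}+f_i^T\xi_i^*)+\sum_is_if_i^T(\xi_i-\xi_i^*).$$
The first sum is nonnegative with probability at least $\delta_0(\varepsilon)$. Condition on $s$. Term $i_0$ of the second sum is nonnegative with probability at least $\delta_1(\varepsilon/2)$.

For the other indices, put
$$Y_i=s_if_i^T\xi_i,\qquad b_i=0.9\,s_i\|f_i\|,\qquad\beta_i=\|\xi_i^*\|/0.9.$$
The $Y_i$ are independent and symmetric. Since $\mathcal B\subseteq\mathcal C_i$, we have $\Pr(Y_i\ge b_i)\ge p$. Also $\beta_i\le1$ and $\sum\beta_i^2\le12$. It remains to show that $\sum Y_i\ge\sum\beta_ib_i$ with probability at least $(p/11)^{1+96/p}$.

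*Step 3: Blocking.* We adapt a device of Montgomery-Smith [17]. Make each index with $\beta_i^2>p/8$ a block of its own. Divide the other indices greedily into blocks with $\sum\beta_i^2\le p/4$, all but at most one having sum greater than $p/8$. There are at most $1+96/p$ blocks in total.

A block of the first type satisfies its part of the inequality with probability at least $p$.

For a block of the second type, let $V=\sum b_i^2$, so that $\sum\beta_ib_i\le\frac12\sqrt{pV}$. The variable $\sum b_i^2\mathbf 1\{|Y_i|\ge b_i\}$ is at most $V$ and has mean at least $2pV$. Hence $\sum Y_i^2\ge pV$ with probability at least $p$.

Given the $|Y_i|$, the signs are independent and uniform. The conditional fourth moment of $\sum Y_i$ is therefore at most $3(\sum Y_i^2)^2$. The Paley–Zygmund inequality and symmetry give $\sum Y_i\ge\frac12(\sum Y_i^2)^{1/2}$ with conditional probability at least $3/32$.

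Every block thus succeeds with probability at least $p/11$, and the blocks are independent. ∎

Theorems 4 and 5 show that Algorithm 1 is consistent for every abundance law with $(N-1)$-dimensional support, provided that $\theta\to0$ slowly enough as $L\to\infty$.

For an example of exact recovery, let $\mu$ be uniform on $N$ affinely independent vectors, arbitrarily close to $\mathbf 1/N$. Let each $\nu_i$ be uniform on the corners of a parallelogram. Then $n=3N-1$, $\delta_0(0)\ge1/N$ and $\delta_1(0)\ge1/4$. By Theorem 5 with $\varepsilon=0$, a sample of $O(N^2\log N)$ pixels gives (C), and hence exact recovery, with high probability. In comparison, $\mathcal K$ has $N4^N$ vertices.

### 6.2 Discussion

1. **Every material must vary.** Suppose that $\mathcal A_N=\{a_N\}$. For $i<N$, replace $\mathcal A_i$ by $a_N+2(\mathcal A_i-a_N)$ and $s_i$ by $s_i/2$, giving the remaining weight to material $N$. The pixels, $\mathcal K$ and (C) are unchanged, but the abundances are different.

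2. **Regularity and heavy mixing cannot both be dropped.** If all bundles are segments and $\mathcal S=\Delta$, then $\mathcal K$ is a simplex with $2N$ vertices. Every pairing of these vertices gives a model with the same $\mathcal K$. In particular, the bound $d_i\ge2$ for symmetric bundles in Theorem 2(c) is sharp.

3. **Volume minimization fails for small $\mathcal S$.** Let $\mathcal J=\operatorname{conv}\bigcup_i\mathcal A_i$, and take an affine map sending the MVIE of $\mathcal J$ onto $\mathcal E(nF,c)$. By Theorem 3, the image of $\mathcal J$ contains $\mathcal K$ and has volume at most $n^{2n}\operatorname{vol}\mathcal K$. This is less than $\operatorname{vol}\mathcal J$ once $\mathcal S$ is small enough. The true model then fails to minimize volume, even among models whose bundles have the correct affine shapes.

4. **The MVIE can succeed where MVES fails, even in ordinary SSMF.** If the bundles are simplices, the model is SSMF with $n+1$ fixed endmembers. For small $\mathcal S$, MVES fails by the preceding item. Under the hypotheses of Theorem 2(d), the MVIE still recovers all the endmembers. The vertices of $\mathcal C_i$ are $-d_ip$ for $p\in\mathcal P_i$, so those of $\mathcal A_i$ are $\bar a_i-d_iF(u-z_i)/(\bar s_i\rho_i^2)$ for $u\in\mathcal U_i$.

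## 7. Conclusion

Under coverage, the MVIE of data with variable endmembers has a block structure for every abundance region. For regular bundles, or for arbitrary bundles under heavy mixing, its contact points yield exact unmixing with no purity condition. For symmetric bundles the recovery is stable, and random pixels provide the required coverage.

Three questions remain open:

- Can facet enumeration be avoided in this model?
- What is the optimal exponent of $\varepsilon$ in Theorem 4?
- How much purity is needed when only some of the materials vary?

## Appendix A. Proof of Theorem 4

Put $\tau=\theta^2/600$ and $\delta=\theta/10=\sqrt{6\tau}$. We work in the normalized coordinates of $\mathcal K$.

*Step 1: The MVIE is stable.* Write the MVIE of $\mathcal X$ as $\mathcal E(Q,b)$, with $Q$ symmetric and positive definite. Apply (3) to $\mathcal K$, with contact points $u_k$. By (12), the slacks
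$$\kappa_k=1+\varepsilon-u_k^TQu_k-u_k^Tb$$
are nonnegative, and $\det Q\ge(1-\varepsilon)^n$. Summing the slacks and using the AM–GM inequality gives
$$n(1-\varepsilon)\le\operatorname{tr}Q\le n(1+\varepsilon),\qquad\sum_k\lambda_k\kappa_k\le2n\varepsilon.$$
The eigenvalues $q_j$ of $Q$ satisfy $\sum_j(q_j-1-\log q_j)\le3n\varepsilon\le1$. Hence $\|Q-I\|_F\le C\sqrt{n\varepsilon}$.

By (3),
$$b=-\sum_k\lambda_k\kappa_ku_k-\sum_k\lambda_k\big(u_k^T(Q-I)u_k\big)u_k.$$
The first sum has norm at most $2n\varepsilon$. By the Cauchy–Schwarz inequality and (3), the second has norm at most
$$\Big(\sum_k\lambda_k\|(Q-I)u_k\|^2\Big)^{1/2}=\|Q-I\|_F.$$
If the constant in the hypothesis is large enough, then $\varepsilon$, $\|Q-I\|$ and $\|b\|$ are all at most $\tau/10$. By orthogonal invariance, we may assume that the algorithm uses the coordinates $\hat\alpha=Q^{-1}(\alpha-b)$.

*Step 2: The normals are stable.* Let $u\in\hat{\mathcal U}$. The point with $\hat\alpha=(1+2\tau)u$ lies outside $\mathcal X$. Its rescaling $\alpha/(1-\varepsilon)$ is within $3\tau$ of $u$, and hence lies in $1.1\,\mathcal B$. By (12), it lies outside $\mathcal K$. By (7), some $\tilde u\in\mathcal Q_i$ satisfies $\tilde u^Tu\ge1-3\tau$, so $\|u-\tilde u\|\le\delta$. Fix such a $\tilde u$, and assign $u$ to the cluster $\hat{\mathcal U}_i$.

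Conversely, let $w\in\mathcal U_i=z_i+\rho_i\mathcal P_i$ with $i\ge1$. The point with $\hat\alpha=(1+\tau)w$ has $w^T\alpha>1+\varepsilon$. It therefore violates a facet inequality $\hat w^T\hat\alpha\le h$ of $\mathcal X$. Since $h\ge1$, we obtain $\hat w\in\hat{\mathcal U}$ and $\|\hat w-w\|\le\delta$. The component of $\hat w$ in $\mathcal H_i$ has norm greater than $\delta$, so $\hat w\in\hat{\mathcal U}_i$.

Moving three vectors within $\mathcal B$ by at most $\delta$ each changes $w^T(u-v)$ by at most $4\delta$. Hence each $\hat{\mathcal U}_i$ with $i\ge1$ is a $\theta$-module. Moreover, for any $\theta$-module $\mathcal M$ and any $w\in\mathcal U_i$,
$$u,v\in\mathcal M,\quad|w^T(\tilde u-\tilde v)|>2\theta\quad\Longrightarrow\quad\hat w\in\mathcal M. \tag{13}$$
For $q\in\mathcal P_i$, call the approximants of $z_i\pm\rho_iq$ a *mirror pair*. They are more than $1/2$ apart.

*Step 3: Minimal $\theta$-modules lie in single clusters.* We claim that every $\theta$-module $\mathcal M$ meets some $\hat{\mathcal U}_i$, $i\ge1$, in a set of diameter at least $1/2$. Choose $u,v\in\mathcal M$ with $\|u-v\|\ge1/2$, and put $y=\tilde u-\tilde v$. Then $\|y\|\ge1/3$. The claim is immediate if $u$ and $v$ share a cluster with $i\ge1$.

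If both lie in $\hat{\mathcal U}_0$, then $z_i^Ty\ge\zeta/3>2\theta$ for some $i$. By (13), $\mathcal M$ contains a mirror pair of that cluster.

Otherwise we may assume that $u\in\hat{\mathcal U}_i$ with $i\ge1$, and $v\notin\hat{\mathcal U}_i$. Write $\tilde u=z_i+\rho_ip$. Since $\|\tilde u\|\ge1-\delta$, we have $\|p\|^2\ge1-3\delta$. Also
$$(z_i\pm\rho_iq)^Ty=z_i^Ty\pm\rho_i^2q^Tp.$$
By (3), there are $q_1,q_2\in\mathcal P_i$ with $|q_1^Tp|\ge\|p\|/\sqrt{d_i}\ge|q_2^Tp|$.

- If $|z_i^Ty|\le2\theta$, note that $\rho_i^2|q_1^Tp|\ge1/(2\sqrt n)>4\theta$. By (13), the mirror pair of $q_1$ lies in $\mathcal M$.
- If $|z_i^Ty|>2\theta$, then (13) applies to one of the points $w=z_i\pm\rho_iq_2$. This point satisfies $\|w-\tilde u\|\ge\rho_i\sqrt{1-1/d_i}\ge1/\sqrt3$. Hence $\|\hat w-u\|\ge1/2$.

This proves the claim. The intersection just found is itself a $\theta$-module. Every minimal $\theta$-module therefore lies in a cluster with $i\ge1$. By finiteness, each such cluster contains one.

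*Step 4: The centers are accurate.* Let $\mathcal M\subseteq\hat{\mathcal U}_i$ be a $\theta$-module, and choose $y$ as in Step 3. Now $y\in\mathcal H_i$. By (3), some $q\in\mathcal P_i$ has $\rho_i|q^Ty|\ge\rho_i/(3\sqrt{d_i})>2\theta$. Thus $\mathcal M$ contains a mirror pair. Its midpoint $y_0$ is within $\delta$ of $z_i$ and is a $\theta$-center, so a $\theta$-center exists.

Let $\hat z$ be any $\theta$-center. It is within $\delta$ of a point $z_i+t\in\mathcal Q_i$ with $t\in\mathcal H_i$. Fix $q\in\mathcal P_i$.

- If the mirror pair of $q$ lies in $\mathcal M$, then $\operatorname{osc}(\hat z,\mathcal M)\le\theta$ gives $2\rho_i|q^Tt|\le\theta+4\delta$.
- If one member $\hat w$ of the pair lies outside $\mathcal M$, then $|\hat w^T(\hat z-y_0)|\le\theta$. This gives $\rho_i|q^Tt|\le\theta+4\delta$.

In both cases $|q^Tt|\le2\theta$. By (3), $\|t\|\le2\sqrt{d_i}\,\theta$, and therefore
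$$\|\hat z-z_i\|\le\omega:=3\sqrt n\,\theta.$$
The simplex $\operatorname{conv}\{z_1,\dots,z_N\}$ contains $\zeta\mathcal B\cap\mathcal H_0$. Its altitudes, and hence its edges, have length at least $2\zeta>4\omega$. Step 4 of the algorithm thus retains exactly one center per material.

*Step 5: The outputs are accurate.* Comparing $\hat\sigma$ with $\bar s$ gives $\|\sum_i\hat\sigma_iz_i\|\le2\omega$. The $i$th barycentric coordinate with respect to $z_1,\dots,z_N$ is affine, equals $\bar s_i$ at the origin, and is nonnegative on $\zeta\mathcal B\cap\mathcal H_0$. Hence
$$|\hat\sigma_i/\bar s_i-1|\le2\omega/\zeta.$$
For $x\in\mathcal K$ we have $\|\alpha\|\le n$ and $\|\hat\alpha-\alpha\|\le n\theta$. It follows that $|\hat z_i^T\hat\alpha-z_i^T\alpha|\le2n\omega$, and
$$\|\hat s(x)-s(x)\|_1\le2n\omega+2\omega/\zeta.$$
This is the first bound.

For the second, let $Z$ and $\hat Z=Z+E$ have the rows $z_j^T$ and $\hat z_j^T$, respectively, for $j\ne i$. A unit vector $v\in\mathcal H_0$ has $z_j^Tv\ge\zeta$ for one index and $z_k^Tv\le-\zeta$ for another. The smallest singular value of $Z$ is therefore at least $\zeta$. Also $\|E\|\le\sqrt N\omega\le\zeta/2$.

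Since $z_j^Tv_i\le1$ for all $j$, we have $\|v_i\|\le1/\zeta$. Write $v_i=Z^Tg$, where $\|g\|\le1/\zeta^2$. Then
$$\hat v_i-v_i=-\hat Z^\dagger Ev_i+(I-\hat Z^\dagger\hat Z)E^Tg,$$
which has norm at most $3\sqrt N\omega/\zeta^2\le9n\theta/\zeta^2$. Finally, $F^\dagger(\hat a_i-\bar a_i)=Q\hat v_i+b-v_i$, and the second bound follows from Step 1. ∎
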